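# On the Incoherence of Datalog¬ Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Datalog¬ program whose atom dependency graph has no odd cycle has a stable model. We ask how far a program can be from having one when few of its odd cycles are disjoint. The distance is the least number of atoms that must be eliminated, each rule that mentions such an atom being dropped or shortened. Suppose that any two odd cycles of the underlying undirected graph share a vertex. We prove that eliminating three atoms then always yields a supported model, and hence a stable model if the program is tight. This holds although the number of atoms needed to meet all odd cycles is unbounded. The proof is a Borsuk–Ulam argument for Boolean networks, and it also extends Richardson's kernel theorem. For non-tight programs we prove the opposite: under the same hypothesis, a program with $n$ atoms may need $\Omega(n^{1/7})$ eliminations. More generally, when only the undirected graph and the parities of its cycles are given, the worst-case distance to a stable model is bounded exactly when boundedly many vertices meet all odd cycles.

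**Keywords:** Datalog, stable model, supported model, odd cycle, Boolean network, kernel, Erdős–Pósa property, projective plane

## 1 Introduction

Datalog¬ programs under the stable model semantics may have no model at all, and odd cycles of the atom dependency graph are the reason. Their absence guarantees a kernel in a digraph (Richardson 1953), a stable model of a program (Fages 1994), and a fixed point of a Boolean network (Aracena 2008; Richard 2010). Trinh et al. (2025) developed the correspondence between the last two settings and used it to show that, without odd cycles, every regular model is stable.

These theorems say nothing once an odd cycle is present. Later refinements tolerate odd cycles that are neutralized by other arcs (Richard and Ruet 2013; Richard 2018). In general one has to change the program, or weaken its semantics as in paracoherent reasoning (Amendola et al. 2016). Trinh and Benhamou (2024) propose to correct a program by breaking all its odd cycles, and point out that this need not be minimal. The quantitative question is therefore: *how many atoms must be given up to obtain a model, and which feature of the graph governs this number?* Gadouleau (2018) studies a related quantity, the instability, for networks on unsigned digraphs.

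There are two candidates. Each of a family of disjoint odd cycles may cost one atom, and a set of atoms meeting all odd cycles always suffices. The second number is bounded in terms of half-integral packings (Reed 1999; Kawarabayashi et al. 2023), but not in terms of the first. In an *Escher wall*, any two odd cycles intersect, and yet no small set meets them all (Reed 1999).

In this paper we determine what happens on such graphs. The answer separates Datalog¬ from its Boolean network encoding. We write $\mathsf{inc}(P)$ for the least number of atoms whose elimination from $P$ yields a stable model (Definition 2.2). Call a signed graph *odd-intersecting* if, directions being ignored, any two of its odd cycles share a vertex.

1. **Three Atoms Suffice for Tight Programs.** If $P$ is tight and its dependency graph is odd-intersecting, then $\mathsf{inc}(P)\le 3$ (Theorem 3.3). This follows from a fixed point theorem for all Boolean networks on such graphs (Theorem 3.2).
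2. **Positive Recursion Breaks the Bound.** There are non-tight programs with $n$ atoms, an odd-intersecting dependency graph of bounded degree, and $\mathsf{inc}(P)=\Omega(n^{1/7})$ (Theorem 4.1). One elimination gives each of them a supported model. On odd-intersecting graphs, $\mathsf{inc}(P)\le4\sqrt n$ always holds (Proposition 4.1).
3. **A Converse to the Feedback Bound.** Given only the undirected graph and the parities of its cycles, the worst case of $\mathsf{inc}$ is bounded if and only if boundedly many vertices meet all odd cycles (Theorem 4.3). By the first result, this equivalence fails for tight programs.

We do not settle the case of tight programs with two or more disjoint odd cycles in one strongly connected component, nor the case where only the directed odd cycles are assumed to intersect.

**Paper Structure.** Section 2 fixes the definitions. Section 3 treats Boolean networks and tight programs, Section 4 treats non-tight programs, and Section 5 concludes.

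## 2 Preliminaries

### 2.1 Programs and Signed Graphs

We identify a Datalog¬ program $P$ with its finite ground instantiation. Its *atom dependency graph* $\mathsf{adg}(P)$ has a positive (resp. negative) arc from $u$ to $v$ when $u$ (resp. ${\sim}u$) occurs in the body of a rule with head $v$. The program is *tight* if no directed cycle consists of positive arcs only.

Let $f_v$ be the disjunction of the bodies of the rules with head $v$. A *supported model* is a two-valued solution of the equations $v=f_v$. A *supported partial model* is a solution in Kleene's logic over $\{0,1,\star\}$. Every regular model is a supported partial model. A *stable model* is a set $M$ of atoms that is the least model of the Gelfond–Lifschitz reduct $P^M$. A cycle is *odd* if it has an odd number of negative arcs.

**Theorem 2.1 (Fages 1994).** Every stable model is supported, and the converse holds for tight programs. If $\mathsf{adg}(P)$ has no odd directed cycle, then $P$ has a stable model.

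The *underlying graph* of a signed digraph is obtained by forgetting directions and merging parallel edges of equal sign. Its cycles, including loops and pairs of parallel edges, are called *undirected cycles*.

**Definition 2.1.** For a signed graph or digraph $G$, let $\tau(G)$ be the least number of vertices that meet all odd undirected cycles. We call $G$ *balanced* if $\tau(G)=0$, and *odd-intersecting* if it has no two vertex-disjoint odd undirected cycles.

*Switching* at a vertex reverses the signs of its non-loop edges. We use the following standard facts.

- Two signings of a graph have the same odd cycles if and only if they differ by switchings. In particular, a balanced graph can be switched to have only positive edges.
- Two balanced graphs glued along a connected subgraph form a balanced graph.
- A strongly connected signed digraph without odd directed cycles is balanced.

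### 2.2 Repairs

**Definition 2.2.** Let $U$ be a set of atoms. A *$U$-repair* of $P$ is obtained as follows. Every rule with head in $U$ is deleted. Every other rule that mentions an atom of $U$ is either deleted, or shortened by deleting its literals over $U$. We say that the atoms of $U$ are *eliminated*. The *incoherence* $\mathsf{inc}(P)$ is the least $|U|$ such that some $U$-repair has a stable model.

Thus $\mathsf{inc}(P)=0$ means that $P$ has a stable model, and Theorem 2.1 gives $\mathsf{inc}(P)\le\tau(\mathsf{adg}(P))$. Lower bounds on $\mathsf{inc}$ also cover adding facts, deleting rules, and rewriting the definitions of atoms.

**Lemma 2.1.** If a program that differs from $P$ only in rules with heads in $U$ has a stable model $M$, then $\mathsf{inc}(P)\le|U|$.

*Proof.* Form the $U$-repair that shortens a rule if its literals over $U$ are true in $M$, and deletes it otherwise. Then $M\setminus U$ is a model of the corresponding reduct. The derivations of its atoms remain derivations when the atoms of $U$ are left out, so it is the least model. ∎

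### 2.3 Boolean Networks

A *Boolean network on* a signed digraph $G$ with vertex set $V$ is a family of functions $f_v:\{0,1\}^V\to\{0,1\}$, $v\in V$, subject to two conditions. The function $f_v$ is non-decreasing in $u$ unless $G$ has a negative arc from $u$ to $v$, and non-increasing in $u$ unless $G$ has a positive one. The functions $f_v$ of a program $P$ form a Boolean network on $\mathsf{adg}(P)$.

A *trap space* is a partial assignment $I$ such that $f_v(y)=I(v)$ for every assigned $v$ and every state $y$ extending $I$. Kleene's logic is sound, so every supported partial model is a trap space. A network on a balanced graph has a fixed point, by switching and the Knaster–Tarski theorem.

**Definition 2.3.** A *fixed point outside $U$* is an assignment $x$ of $V\setminus U$ such that, for every $v\notin U$, some state $y^v$ extending $x$ satisfies $f_v(y^v)=x_v$.

**Lemma 2.2.** A fixed point outside $U$ of the network of $P$ is a supported model of some $U$-repair of $P$.

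*Proof.* Shorten a rule with head $v$ if its literals over $U$ are true in $y^v$, and delete it otherwise. The disjunction of the remaining bodies has value $f_v(y^v)=x_v$ under $x$. ∎

## 3 Boolean Networks and Tight Programs

The proof of the fixed point theorem has three steps. We first draw the literals of the network on a sphere, so that negation is the antipodal map. We then find a flow whose streamlines can separate true literals from false ones. Finally, a piece of a streamline and its antipodal image bound a hemisphere of true literals.

In Sections 3.1 and 3.2, $f$ is a network on an odd-intersecting signed digraph $G$, and we assume:

- **(R1)** $\tau(G)\ge4$.
- **(R2)** The only trap space of $f$ is the empty assignment.

By (R2), no $f_v$ is constant. Moreover $G$ is connected, since otherwise some component would be balanced and a fixed point on it would be a trap space. Each odd undirected cycle meets all the others, so (R1) excludes negative loops and parallel edges of opposite signs. Hence each $f_v$ is non-decreasing or non-increasing in each variable.

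### 3.1 Drawing the Literals on a Sphere

A signed graph is *projective* if it is embedded in the projective plane so that its odd cycles are exactly its one-sided cycles. A *$t$-sum* glues two signed graphs along a common balanced $K_t$ and deletes the edges of this $K_t$. The following theorem goes back to Lovász for unsigned graphs.

**Theorem 3.1 (Slilaty 2007).** Let $\Sigma$ be a connected odd-intersecting signed graph with $\tau(\Sigma)\ge2$. Up to switching, positive loops, and parallel edges of equal sign, $\Sigma$ is obtained from a projective signed graph or from the all-negative $K_5$ by a sequence of $t$-sums, $t\le3$, with balanced signed graphs.

**Lemma 3.1.** After deleting loops and adding edges, the underlying graph of $G$ can be written as $H\cup B_1\cup\dots\cup B_r$, where:

1. $H$ is projective, simple, connected, and not balanced;
2. each $B_i$ is balanced, and the sets $V(B_i)\setminus V(H)$ are pairwise disjoint;
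3. each $Q_i=B_i\cap H$ is a vertex, an edge, or the boundary of a triangular face of $H$.

*Proof.* Perform the sums of Theorem 3.1, starting from the base $H$. Keep the edges of the cliques, and merge parallel edges of equal sign. A summand glued on a clique of $H$ becomes a new $B_i$. A clique with a vertex in $B_i\setminus H$ lies in $B_i$, and we add the corresponding summand to $B_i$, which stays balanced. This gives item 2, with each $Q_i$ a balanced clique on at most three vertices. The graph $H$ is connected because $G$ is.

If $H-S$ is balanced, then so is $G-S$, since each $B_i-S$ is glued along a clique. Thus $\tau(H)\ge4$. This excludes $K_5$, so $H$ is projective. Any two one-sided cycles in the projective plane meet, so $H$ has no odd cycle of length at most two. Hence $H$ is simple.

A triangle $Q_i$ is even and therefore bounds a disc. If this disc is not a face, it has vertices of $H$ in its interior. Move these vertices into $B_i$, together with every $B_j$ attached to one of them. The part of $H$ in the closed disc is balanced, so the new $B_i$ is balanced. This makes $H$ smaller and preserves the other properties. Repeating it gives item 3. ∎

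Fix an odd cycle $C$ of $H$, of length $k$. Double each of its edges so that the two copies bound a face, called a *digon*. A triangle $Q_i$ uses the copies incident with its own face.

A *literal* is a pair $(v,b)$ with $b\in\{0,1\}$, read as "$v$ has value $b$". Put $\sigma(v,b)=(v,1-b)$. We form a graph $\tilde G$ on the literals. A positive edge $uv$ gives the two edges $(u,b)(v,b)$, and a negative edge gives the two edges $(u,b)(v,1-b)$.

The graph $\tilde G$ is connected. Its part $\tilde H$ over $H$ is a connected graph on the sphere, on which $\sigma$ acts as the antipodal map. Each $B_i$ lifts to two disjoint copies, which we call *pieces*. The *attachment* of a piece is its intersection with $\tilde H$.

By Brouwer's theorem, $\sigma$ exchanges the two sides of any $\sigma$-invariant simple closed curve. The lift of $C$ is such a curve, so no face of $\tilde H$ equals its image. Along half of this lift we meet digons $D_0,D_1,\dots,D_k=\sigma D_0$, and consecutive digons share a vertex.

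### 3.2 Stationary Forms

Let $a=(v,b)$. For each variable $u$ on which $f_v$ depends, exactly one literal over $u$ is adjacent or equal to $a$. These literals are the *inputs* of $a$. Where an edge was doubled, we use the lifts of one fixed copy.

A set of inputs is a *support* of $a$ if making them true forces $f_v=b$. The set of all inputs is a support, and the empty set is not. Since $f_v$ is non-decreasing or non-increasing in each variable, a set $S$ of inputs supports $a$ if and only if the negations of the remaining inputs do not support $\sigma a$.

A *form* $\omega$ assigns a real number to each oriented edge of $\tilde G$, with $\omega(b,a)=-\omega(a,b)$. We put $\omega(a,a)=0$. An edge *descends* from $a$ to $b$ if $\omega(a,b)<0$. A function $h$ on literals gives the form $dh(a,b)=h(b)-h(a)$. A form is *piecewise exact* if on each piece it equals some $dh$.

The *curl* of $\omega$ at a face of $\tilde H$ is its sum along the boundary, traversed with the face on the left. Define
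$$\omega^*(a,b)=-\omega(\sigma a,\sigma b),\qquad g_a(\omega)=\max_{S\text{ support of }a}\ \min_{n\in S}\ \omega(a,n).$$
As $\sigma$ reverses the orientation of the sphere, the curl of $\omega^*$ at a face $\Phi$ equals the curl of $\omega$ at $\sigma\Phi$. Furthermore,
$$g_a(\omega^*)=-g_{\sigma a}(\omega).\tag{1}$$
Indeed, $g_{\sigma a}(\omega)\ge\theta$ means that $\{\sigma n:\omega(\sigma a,\sigma n)\ge\theta\}$ supports $\sigma a$. This holds exactly when $\{n:\omega^*(a,n)>-\theta\}$ does not support $a$, that is, when $g_a(\omega^*)\le-\theta$.

**Definition 3.1.** A form $\omega$ is *stationary* if it is piecewise exact and $g_a(\omega)=0$ for every literal $a$.

If $\omega$ is stationary, then so is $\omega^*$, by (1). Stationarity will be used through the following immediate consequence.

> **(S)** If $a\in Y$, and every edge from $a$ to a literal outside $Y$ descends for a given stationary form, then $Y$ contains a support of $a$.

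The next lemma combines a sign change of Borsuk–Ulam type with discounting, a classical device for games (Shapley 1953).

**Lemma 3.2.** There are a non-zero stationary form and an index $j<k$ such that the curl is non-negative at $D_j$ and $D_{j+1}$, non-positive at $\sigma D_j$ and $\sigma D_{j+1}$, and zero at all other faces.

*Proof.* For $j<k$, choose a form $\varphi_j$ on $\tilde H$ with curl $1$ at $D_j$, curl $-1$ at $\sigma D_j$, and curl $0$ elsewhere. A path in the dual graph provides one. Its curl vanishes on the triangular attachments, so it extends to a piecewise exact form on $\tilde G$. Put $\varphi_k=\varphi_0^*$, which has curl $1$ at $D_k$ and $-1$ at $\sigma D_k$. Interpolate linearly to obtain $\varphi_t$ for all real $t\in[0,k]$.

For $\varepsilon>0$, the system
$$h(a)=\frac1{1+\varepsilon}\ \max_{S\text{ support of }a}\ \min_{n\in S}\big(\varphi_t(a,n)+h(n)\big)$$
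is the fixed point equation of a contraction in the maximum norm. It has a unique solution $h_t$, which is continuous in $t$. The system can be rewritten as
$$g_a(\varphi_t+dh_t)=\varepsilon h_t(a).\tag{2}$$
By (1) and uniqueness, $h_k=-h_0\circ\sigma$. Hence $\sum_a h_t(a)$ has opposite values at $t=0$ and $t=k$, and vanishes for some $t$. For this $t$, put $\omega_\varepsilon=\varphi_t+dh_t$.

Some digon has curl at least $1/2$, so $\|\omega_\varepsilon\|\ge1/4$. As $\tilde G$ is connected and $h_t$ has sum zero,
$$\|h_t\|\le|V(\tilde G)|\,\big(\|\omega_\varepsilon\|+\max_j\|\varphi_j\|\big).$$
By (2), $g_a(\omega_\varepsilon/\|\omega_\varepsilon\|)$ therefore tends to $0$ with $\varepsilon$. Choose a sequence $\varepsilon\to0$ along which $t$ stays in one interval $[j,j+1]$ and $\omega_\varepsilon/\|\omega_\varepsilon\|$ converges. The limit has norm $1$ and all the required properties. ∎

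Fix such a form $\omega$. We direct the dual graph of $\tilde H$ as follows. An edge that descends from $a$ to $b$ is crossed with $a$ on the left, and carries the flow $|\omega(a,b)|$. Edges with $\omega=0$ are not crossed. The net outflow of a face is then its curl.

A directed path $\Phi_0,\dots,\Phi_m$ of distinct faces, $m\ge0$, is *antipodal* if some literal $w$ lies on $\Phi_0$ while $\sigma w$ lies on $\Phi_m$.

**Lemma 3.3.** There is an antipodal path.

*Proof.* If some curl is non-zero, the flow contains a path from $D_j$ or $D_{j+1}$ to $\sigma D_j$ or $\sigma D_{j+1}$. This path is antipodal, because $D_j$ and $D_{j+1}$ share a vertex.

Suppose now that all curls vanish and that no path is antipodal. We construct a non-empty set $Y$ with $Y\cap\sigma Y=\emptyset$ such that all edges leaving $Y$ descend for $\omega$, or all descend for $\omega^*$. By (S), $Y$ is then a trap space, contrary to (R2).

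**Case 1:** $\omega$ vanishes on $\tilde H$. On some piece, $\omega=dh$ where $h$ is zero on the attachment but not everywhere. Passing to $\omega^*$ and the opposite piece if necessary, we may assume that $h$ takes a positive value. Let $Y$ be the set of literals of that piece with $h>0$.

**Case 2:** $\omega$ does not vanish on $\tilde H$. The flow then contains a directed cycle, which we draw as a simple closed curve $\lambda$. No two opposite literals both lie on faces visited by $\lambda$, since a subpath would be antipodal. So $\lambda$ and $\sigma\lambda$ visit no common face. In particular they are disjoint and cross no common edge.

Let $\Delta$ be the side of $\lambda$ that does not contain $\sigma\lambda$. Then $\Delta\cap\sigma\Delta=\emptyset$. The edges leaving $\Delta$ all descend or all ascend. Passing to $\omega^*$ and $\sigma\Delta$ if necessary, we may assume that they descend. Put the vertices of $\tilde H$ that lie in $\Delta$ into $Y$.

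Next consider a piece with attachment $Q$, on which the form equals $dh$.

- If $Q$ avoids $\Delta$, add nothing to $Y$.
- If all vertices of $Q$ lie in $\Delta$, add the whole piece.
- Otherwise $h$ is larger at each vertex of $Q$ inside $\Delta$ than at each vertex of $Q$ outside it, since $Q$ is a clique. Choose a threshold $\theta$ strictly in between, and add the literals of the piece with $h>\theta$.

All edges leaving $Y$ descend. No attachment has vertices in both $\Delta$ and $\sigma\Delta$, since one of its edges would cross both curves. Hence $Y\cap\sigma Y=\emptyset$. ∎

### 3.3 The Fixed Point Theorem

**Theorem 3.2 (main result).** Every Boolean network on an odd-intersecting signed digraph has a fixed point outside some set of at most three variables.

*Proof.* We use induction on the number of variables. If $\tau(G)\le3$, let $U$ be a smallest set meeting all odd undirected cycles. Give $U$ arbitrary values, and take a fixed point of the remaining network, whose graph is balanced. If $f$ has a trap space $I$ that assigns some variable, substitute $I$, apply the induction hypothesis to the remaining variables, and combine the result with $I$. We may thus assume (R1) and (R2).

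By Lemma 3.3, there is a shortest antipodal path $\Phi_0,\dots,\Phi_m$, with $w$ on $\Phi_0$ and $\sigma w$ on $\Phi_m$. Let $E$ be the set of ends of the edges that it crosses. Each $e\in E$ lies on two consecutive faces of the path. If $\sigma e$ lay on any face of the path, a proper subpath would be antipodal. Consequently:

- $E\cap\sigma E=\emptyset$;
- neither $w$ nor $\sigma w$ belongs to $E\cup\sigma E$;
- no $\Phi_i$ equals any $\sigma\Phi_l$. For $m\ge1$ this holds because every $\Phi_l$ has a vertex in $E$, and for $m=0$ it was noted in Section 3.1.

Draw an arc $\gamma$ from $w$ to $\sigma w$ along the path. Then $\gamma\cup\sigma\gamma$ is a simple closed curve, and $\sigma$ exchanges its sides. Let $Y$ initially be the set of vertices of $\tilde H$ on the side to the left of $\gamma$.

An edge of $\tilde H-\{w,\sigma w\}$ that leaves $Y$ is of one of two kinds. An edge of the *first kind* is crossed by $\gamma$ and descends for $\omega$. An edge of the *second kind* is crossed by $\sigma\gamma$. It then goes from $\sigma b$ to $\sigma a$, for an edge of the first kind from $a$ to $b$. It descends for $\omega^*$, since $\omega^*(\sigma b,\sigma a)=\omega(a,b)<0$.

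We extend $Y$ to each pair of pieces $B,\sigma B$, ignoring $w$ and $\sigma w$ throughout. Let $Q$ be the attachment of $B$ without these two literals.

- Suppose that $Q$ lies on one side of the curve. Put all of $B$ on that side (on either side if $Q$ is empty), and put $\sigma B$ on the other.
- Otherwise $Q$ has one edge leaving $Y$, or two such edges with a common end. These edges cover $Q$, and they are of the same kind because $E\cap\sigma E=\emptyset$. Exchanging $B$ and $\sigma B$ if necessary, assume that they are of the first kind, so that $V(Q)\subseteq E$. Write $\omega=dh$ on $B$, and choose a threshold $\theta$ that separates $Q\cap Y$ from $Q\setminus Y$. For $a\in B$, put $a$ into $Y$ if $h(a)>\theta$, and put $\sigma a$ into $Y$ otherwise. The edges of $B$ leaving $Y$ descend for $\omega$, and we count them as being of the first kind. Those of $\sigma B$ descend for $\omega^*$, and we count them as being of the second kind.

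Now $Y$ contains exactly one literal over each variable other than that of $w$. No literal is incident with edges of both kinds. For a literal of $\tilde H$ this follows from $E\cap\sigma E=\emptyset$, and any other literal lies in a single piece.

Apply (S) to the set $Y\cup\{w,\sigma w\}$, using $\omega$ or $\omega^*$ according to the literal. Every $a\in Y$ has a support in this set. A support contains at most one of $w$ and $\sigma w$. So $Y$ is a fixed point outside the variable of $w$. ∎

### 3.4 Consequences

The hypothesis is only needed within strongly connected components, and the model can be chosen to complete any given partial model.

**Theorem 3.3 (main result).** Let $P$ be a Datalog¬ program such that every strongly connected component of $\mathsf{adg}(P)$ is odd-intersecting. Let $c$ be the number of components that contain an odd directed cycle, and let $I$ be a supported partial model of $P$. Then there is a set $U$ of at most $3c$ atoms, all undefined in $I$, such that some $U$-repair of $P$ has a supported model extending $I$. If $P$ is tight, this model is stable, and $\mathsf{inc}(P)\le3c$.

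*Proof.* Substitute the trap space $I$, and treat the components in topological order. In each, substitute the values already found, reading the eliminated atoms as $0$. A component without odd directed cycles is balanced, so the network on its undefined atoms has a fixed point. In any other component, apply Theorem 3.2. We obtain a fixed point outside at most $3c$ atoms, and conclude by Lemma 2.2. Repairs of tight programs are tight, so Theorem 2.1 gives stability. The bound on $\mathsf{inc}(P)$ follows because a supported partial model always exists. ∎

For $c=0$ and tight $P$, every regular model extends to a stable model and so is itself stable. This is the tight case of the theorem of Trinh et al. (2025).

A set of vertices of a digraph is *absorbing* if every other vertex has a successor in it. A *kernel* is an independent absorbing set.

**Corollary 3.1.** If the underlying graph of a digraph has no two vertex-disjoint cycles of odd length, then the digraph has an absorbing set that becomes independent after removing at most three vertices.

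*Proof.* Let $f_v=1$ exactly when all successors of $v$ are $0$. All arcs of this network are negative. Take a fixed point outside $U$, with $|U|\le3$, and let $S$ be its set of true variables. Then $S$ is independent, and $S\cup U$ is absorbing. ∎

## 4 Non-Tight Programs

Under the stable model semantics a positive loop cannot support itself. We use this to build a planar positive program in which short intervals of true atoms die out and long ones spread, like the critical droplets of bootstrap percolation (Aizenman and Lebowitz 1988). Its output is negated and fed back to its input. The use of $K+1$ phases, one of which must be free of faults, is borrowed from consensus protocols (Berman and Garay 1989).

### 4.1 The Construction

For $K\ge1$, put
$$L=6K+1,\qquad m=2L(4K+1),\qquad N=2Lm,\qquad T=(K+1)(2N+3)-1.$$
The program $P_K$ has atoms $p_{t,i}$ for *rows* $0\le t\le T$ and *columns* $1\le i\le N$.

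- Column $i$ is an *anchor* of row $t$ if $i\equiv tL\pmod{2L}$.
- The *parents* of column $i$ in row $t\ge1$ are the columns $i$ and $i+(-1)^t$, when they exist.
- The columns are divided into $m$ consecutive *cells* of $2L$ columns each. Every cell contains an anchor of every row.

For $t\ge1$, each column $i$, and each parent $j$ of $i$, the program has the rules
$$
\begin{aligned}
p_{t,i}&\leftarrow p_{t-1,j}&&\text{if $i$ is an anchor of row $t$},\\
p_{t,i}&\leftarrow p_{t-1,j},\ p_{t,i'}&&\text{for each column } i'=i\pm1.
\end{aligned}
$$
For $1\le i\le m$, let $c_i=2L(m+1-i)$ be the last column of cell $m+1-i$. The only rules with negation are
$$p_{0,i}\leftarrow{\sim}p_{T,c_i-1},\ {\sim}p_{T,c_i}.\tag{3}$$

**Lemma 4.1.** The graph $\mathsf{adg}(P_K)$ is odd-intersecting, and each atom has at most six neighbours.

*Proof.* The positive edges form a subgraph of a rectangular grid with one diagonal per square. Draw it in a disc. The degree bound follows by inspection. Around the boundary of the disc we meet the heads of the rules (3) in the order $i=1,\dots,m$, and then their bodies in the same order. The negative edges can therefore be drawn without crossings through one crosscap. A cycle is odd exactly when it is one-sided, and any two one-sided cycles meet. ∎

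### 4.2 The Lower Bound

Suppose that $M$ is a stable model of a $U$-repair of $P_K$, with $|U|\le K$. Put
$$X_t=\{i:p_{t,i}\in M\},\qquad F_t=\{i:p_{t,i}\in U\},\qquad Z_t=X_t\cup F_t.$$
A *run* of a set of columns is a maximal interval contained in it.

**Lemma 4.2.** Let $t\ge1$.

1. Let $J$ be an interval that avoids $F_t$ and contains an anchor of row $t$. If each of its columns has a parent in $X_{t-1}$, then $J\subseteq X_t$.
2. Each column of $X_t$ has a parent in $Z_{t-1}$.
3. Each run of $Z_t$ that avoids $F_t$ contains an anchor of row $t$.

*Proof.* For item 1, derive the anchor and then proceed outwards. The rules used mention no atom of $U$. Item 2 is read off the rules. For item 3, take an atom of the run that is derived earliest in the reduct. Its neighbours in the row are neither eliminated nor derived earlier, so its rule is an anchor rule. ∎

Call a cell *safe* if it avoids every $F_t$. At most $K$ cells are unsafe. By item 1, a safe cell contained in $X_s$ is contained in $X_t$ for all $t\ge s$. The next lemma shows that sparse rows persist too.

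**Lemma 4.3.** Fix a row $s$, and let $\kappa=|Z_s|+\sum_{t>s}|F_t|$. If $3\kappa<L$, then $|Z_t|\le3\kappa$ for all $t\ge s$.

*Proof.* Put $E_{s-1}=\emptyset$, $E_s=Z_s$, and $E_t=F_t$ for $t>s$. Let $r_t$ be the number of runs of $Z_t$. We prove by induction that $|Z_t|\le3\kappa$ and $r_t\le|E_t|+|E_{t-1}|$. Both claims hold for $t=s$.

Let $t>s$. A run of $Z_t$ that avoids $E_t$ contains an anchor $i$, and $i$ has a parent in some run $\rho$ of $Z_{t-1}$. Since $|\rho|\le L-1$, all of $\rho$ is within distance $L-1$ of $i$. Hence $\rho$ contains no anchor of row $t-1$, and so it meets $E_{t-1}$. Anchors of row $t$ are $2L$ apart, so distinct anchors give distinct runs $\rho$. This proves the bound on $r_t$.

By Lemma 4.2(2), $|Z_t|\le|Z_{t-1}|+r_{t-1}+|E_t|$. Summing these inequalities from row $s$ onwards counts each $|E_{t'}|$ at most three times. Thus $|Z_t|\le3\kappa$. ∎

**Lemma 4.4.** For some row $e$, either $Z_e=\emptyset$ or $X_e=\{1,\dots,N\}$.

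*Proof.* The rows form $K+1$ blocks of $2N+3$ consecutive rows. One block, say rows $s,\dots,e$, contains no atom of $U$. If $X_{s+2}=\emptyset$, then $Z_e=\emptyset$ by Lemma 4.2(2).

Otherwise $X_{s+2}$ contains an anchor $i$ of row $s+2$. It has a parent in a run $\rho$ of $X_{s+1}$, and $\rho$ contains an anchor of row $s+1$. By Lemma 4.2(1), the interval $\rho\cup\{i\}$ lies in $X_{s+2}$. It contains anchors of both the even and the odd rows. By the same lemma it persists through the block, gaining a column on the right in each odd row and on the left in each even row, until it reaches the border. After $2N$ further rows it contains every column. ∎

**Theorem 4.1 (main result).** The program $P_K$ has $O(K^7)$ atoms, its dependency graph is odd-intersecting and of bounded degree, and $\mathsf{inc}(P_K)>K$.

*Proof.* It remains to rule out the model $M$. Take $e$ from Lemma 4.4.

**Case 1:** $X_e=\{1,\dots,N\}$. Every safe cell lies in $X_T$. By (3), $i\in X_0$ is then possible only if cell $m+1-i$ is unsafe, so $|X_0|\le K$. Lemma 4.3, with $s=0$ and $\kappa\le2K$, gives $|Z_e|\le6K<N$. This is a contradiction.

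**Case 2:** $Z_e=\emptyset$. Lemma 4.3, with $s=e$, gives $|Z_T|\le3K$. The columns $1,\dots,m$ form $4K+1$ cells. At most $K$ of these are unsafe, and at most $3K$ contain a column $i$ such that $c_i-1$ or $c_i$ lies in $Z_T$. A remaining cell is safe and lies in $X_0$, by (3). It then lies in $X_e$, which is again a contradiction. ∎

In particular, no function of the maximum number of disjoint odd directed cycles bounds the incoherence.

**Example 4.1.** Eliminate $p_{0,1}$ from $P_K$ by shortening every rule in whose body it occurs. Let row $0$ be false, and in row $t\ge1$ make the first $\min(N,1+\lceil t/2\rceil)$ columns true. These are exactly the columns with a true or eliminated parent, and each has a true neighbour in its row. Row $T$ is entirely true, so this is a supported model. It is not stable, because its early rows contain no true anchor.

Polynomial growth is the most that can occur, with an exponent of at most $1/2$. The layering argument below is standard; see Esperet and Stehlík (2018) for related bounds.

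**Proposition 4.1.** If $P$ has $n$ atoms and $\mathsf{adg}(P)$ is odd-intersecting, then $\mathsf{inc}(P)\le\tau(\mathsf{adg}(P))\le4\sqrt n$.

*Proof.* We may assume that there is an odd undirected cycle. A shortest one, of length $\ell$, meets all the others, so we may assume $\ell>4\sqrt n$. Partition its vertices into four paths, each with fewer than $\ell/4$ edges. Let $A$ be one of them, and put $r=\lfloor\ell/4\rfloor$.

Extend $A$ by breadth-first search to a spanning tree of the ball of radius $r$ around $A$. Its fundamental cycles have length less than $\ell/4+2r+1<\ell$, so the ball is balanced. Every odd cycle that meets $A$ therefore leaves the ball and meets all its $r+1$ layers. One of these layers has at most $4n/\ell$ vertices. The four layers obtained in this way meet all odd cycles, and together have at most $16n/\ell<4\sqrt n$ vertices. ∎

### 4.3 A Converse to the Feedback Bound

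An *Escher wall* of height $q$ is a bipartite wall of height $q$ together with $q$ disjoint paths that meet the wall only at their ends. The $i$-th path joins the outer boundary of the $i$-th brick of the top row to that of the $(q+1-i)$-th brick of the bottom row, and it creates an odd cycle with the wall.

**Theorem 4.2 (Reed 1999).** For all $K$ and $q$ there is $h$ such that every graph has $K+1$ disjoint cycles of odd length, or an Escher wall of height $q$, or at most $h$ vertices meeting all cycles of odd length.

The theorem applies to signed graphs, with "balanced" in place of "bipartite": subdivide each positive edge once and each negative edge twice.

**Theorem 4.3 (main result).** For a signed undirected graph $\Sigma$, let $\mathsf{inc}(\Sigma)$ be the largest incoherence of a program whose underlying dependency graph is a subgraph of a switching of $\Sigma$. Then $\mathsf{inc}(\Sigma)\le\tau(\Sigma)$. Conversely, there is a function $h$ such that $\tau(\Sigma)>h(K)$ implies $\mathsf{inc}(\Sigma)>K$.

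*Proof.* The first inequality follows from Theorem 2.1. For the converse, let $K\ge1$ and apply Theorem 4.2 with $q$ sufficiently large in terms of $K$.

Suppose that $\Sigma$ has $K+1$ disjoint odd cycles. Orient each of them, and give each of its vertices one rule with one body literal. Eliminating $K$ atoms leaves one cycle untouched, and its rules have no supported model.

Suppose instead that $\Sigma$ contains an Escher wall of height $q$. We first rewrite $P_{7K}$ on a graph of maximum degree three. Between $p_{t,i}$ and $p_{t,i+1}$, insert an atom $z_{t,i}$ with the rules $z_{t,i}\leftarrow p_{t,i}$ and $z_{t,i}\leftarrow p_{t,i+1}$. Then make three changes.

- Each of these two atoms reads $z_{t,i}$ wherever it read the other.
- The atom of the next row whose parents are $i$ and $i+1$ reads $z_{t,i}$ in place of its parents.
- Rule (3) becomes $p_{0,i}\leftarrow{\sim}z_{T,c_i-1}$.

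The resulting graph has maximum degree three. Its positive edges form a plane graph, and its negative edges join top to bottom in reverse order.

A sufficiently large wall contains a subdivision of this plane graph. The ends of the negative edges can be joined disjointly, in order, to the ends of well-separated paths of the Escher wall. So $\Sigma$ contains a subdivision of the whole graph, with the same cycle parities. After switching, its only negative edges are the last edges of the paths entering the atoms $p_{0,i}$.

Let the subdivision vertices copy their neighbours. They copy in both directions along a row, and towards the reading atom elsewhere. Call the resulting program $P'$, and call a connected set of added atoms that is maximal under inclusion a *connector*. A connector touches at most three original atoms. Its atoms are derivable exactly when one of the original atoms feeding it is.

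Suppose that a $U$-repair of $P'$, with $|U|\le K$, has a stable model $M$. Let $U'$ contain each original atom of $U$, its neighbours in $P_{7K}$, and the original atoms touching a connector that meets $U$. Then $|U'|\le7K$.

An original atom $p\notin U'$ reads only intact connectors and atoms that are not eliminated, and no eliminated atom feeds those connectors. Hence the original atoms of $M$ satisfy the rules of $P_{7K}$ with head $p$. Moreover, if $p\in M$, its first derivation goes back through connectors to original atoms derived earlier, and so gives an application of one of these rules.

Therefore the original atoms of $M$ form a stable model of the program obtained from $P_{7K}$ by replacing the rules for $U'$ with the facts $M\cap U'$. By Lemma 2.1, this contradicts Theorem 4.1. ∎

## 5 Conclusion

We have studied the quantitative form of the rule that a Datalog¬ program without odd cycles has a stable model. For arbitrary programs, when only the undirected graph and the parities of its cycles are known, the incoherence is governed by the number of atoms needed to meet all odd cycles. For tight programs and Boolean networks it is not: three eliminations suffice whenever any two odd undirected cycles intersect. The Boolean network encoding thus describes the absence of odd cycles correctly, but the cost of their presence also depends on the minimality of stable models.

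The constant three and the exponent $1/7$ may not be optimal. The main question left open is whether Theorem 3.3 is the first case of a general law.

**Conjecture 5.1.** There is a function $g$ such that every tight Datalog¬ program with at most $k$ vertex-disjoint odd directed cycles has incoherence at most $g(k)$.
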